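\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\SI}{\mathrm{SI}}
\newcommand{\PPI}{\mathrm{PPI}}
\newcommand{\all}{\mathrm{all}}

\title{\textbf{Why Do the Folds Drop Out?\\
A Symmetry Proof of the Joint Limit of\\ the Surrogate Index and PPI++}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an experiment records its outcome for only some units, the surrogate index
and PPI++ give two estimates of the treatment effect from one set of predictions.
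\citet{chen} proves that they are jointly asymptotically normal when the
predictions come from cross-fitted least squares. We give a simpler proof under
the same assumptions, covering both labeling schemes and rank-deficient designs.
The pair of estimators is a smooth symmetric function of the fold means, and the
partial derivatives of such a function agree wherever its arguments agree. This
removes the folds before any influence function is calculated. The argument needs
no expansion of an out-of-fold fit, no count of fold weights, and no central limit
theorem for sampling without replacement.
\end{abstract}

\section{Introduction}

An experiment on a slow outcome is often analyzed while most of its outcomes are
still missing. A subscription service testing a new sign-up page, for example, may
see early activity for every user but renewal for only a random fifth. The analyst
can regress renewal on activity and compare the predictions across arms, which
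gives the surrogate index (SI) of \citet{athey}. The analyst can also use the
predictions to adjust the observed comparison, which gives PPI++ \citep{ppi}.
Judging whether the two answers differ by more than chance requires their joint
distribution.

\citet[Proposition~3]{chen} supplies that distribution for a linear index learned
by cross-fitting. It is the main theoretical result of that paper, whose
learned-index intervals, disagreement test, and hybrid estimator all rest on it.
Its proof, the only one we know, follows the estimation error of each out-of-fold
regression through each estimator and finds that the number of folds cancels. We
show that symmetry forces this cancellation, so the calculation can be skipped.

Three lines of work are related. The \textit{cross-fitting literature} usually
conditions on a training sample and bounds a remainder on the held-out fold
\citep{dml,zrnic,design}. That route suits bias-corrected estimators such as PPI++,
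for which training error is negligible. For SI the training error enters the
limit. \citet{newey} keep such a term in their study of cross-fitted series
estimators, and \citet{zhang} treat least-squares estimation of a mean from labeled
and unlabeled samples without cross-fitting.

The \textit{theory of smooth functions of means} supplies our tools. We compute
derivatives by adding a point mass, as in \citet{hampel}. Expansions in a fixed
number of block means are familiar from batching methods \citep{helam}. The last
step of Chen's proof also uses a smooth function of moments, namely the one that
defines the estimators \emph{without} folds.

The \textit{study of symmetric extremal problems} uses the elementary fact that a
symmetric function has equal partial derivatives on the diagonal; see
\citet{waterhouse}. We claim none of these ingredients as new. Our contributions
are the following.
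\begin{enumerate}
\item \textit{A simpler proof of the joint limit.} We apply Taylor's theorem to the
cross-fitted estimators themselves and let symmetry identify the derivative
(Propositions~\ref{prop:sym} and~\ref{prop:joint}). Conditioning on the labels then
treats both labeling schemes at once.
\item \textit{Consequences of the same representation.} The proof applies unchanged
to other cyclic training schemes (Remark~\ref{rem:cyclic}). It also yields the
accompanying results on estimated tuning, the sandwich covariance, and the
disagreement test (Proposition~\ref{prop:feasible}).
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:setup} defines the estimators and states
the results, and Section~\ref{sec:discussion} compares the two proofs.
Appendix~\ref{app:main} contains the whole proof of the joint limit, and
Appendix~\ref{app:feasible} derives its consequences for inference.

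\section{Setup and Methods}
\label{sec:setup}

\subsection{Notation, Estimands, and Sampling Design}

\paragraph{Units and labels.} The units
$W_i=(X_i,S_i(0),S_i(1),Y_i(0),Y_i(1),T_i)$, $i=1,\dots,n$, are i.i.d. The
treatment $T_i$ is Bernoulli$(p)$, $0<p<1$, and is independent of the other
coordinates of $W_i$. The surrogate is $S_i=S_i(T_i)$ and the outcome is
$Y_i=Y_i(T_i)$. Outcomes are seen only on a labeled set $\calL$, which has
indicators $L_i$ and size $n_L$. The design vector is $g_i=g(S_i,X_i)$. Chen takes
$g(s,x)=(1,s,s^2,x')'$, and any fixed finite-dimensional $g$ is allowed here.

\begin{assumption}[Random labels and folds]
\label{asm:design}
The labels are independent of $(W_1,\dots,W_n)$. For some $\pi_L\in(0,1]$, either
the $L_i$ are i.i.d.\ Bernoulli$(\pi_L)$, or $\calL$ is uniform among subsets of
size $\lfloor\pi_Ln\rfloor$. The folds $\calI_1,\dots,\calI_K$ split the units into
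a fixed number $K\ge2$ of blocks of size $n/K$, independently of the data and the
labels.
\end{assumption}

\begin{assumption}[Moments]
\label{asm:moments}
$\E\|g\|^4<\infty$ and $\E Y^4<\infty$.
\end{assumption}

Symbols without a unit subscript refer to a generic unit $W$ with an independent
label $L\sim\mathrm{Bernoulli}(\pi_L)$, and $P$ denotes the law of $(W,L)$.

\paragraph{Estimands.} Put
\[
Q=\E[gg'],\qquad \beta_0=Q^{-1}\E[gY],\qquad \varepsilon=Y-g'\beta_0,\qquad
d_0=\E[g\mid T=1]-\E[g\mid T=0].
\]
The targets are $\tau^0_{\SI}=d_0'\beta_0$ and $\tau=\E[Y(1)-Y(0)]$. We assume
neither surrogacy nor a correct linear model, so they may differ. We do have
$\E[g\varepsilon]=0$, by the definition of $\beta_0$.

\paragraph{Rank-deficient designs.} Following Chen, we take inverses on the column
space of $Q$. The vector $g$ lies in that space almost surely, because $Qv=0$
implies $\E(v'g)^2=0$. Writing $g$ in an orthonormal basis of the space preserves
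all fitted values, as well as $d_0'\beta_0$ and $d_0'Q^{-1}g$. We use these
coordinates throughout, so $Q$ is invertible without loss of generality.

\subsection{Two Estimators}

Each unit $i\in\calI_k$, whether labeled or not, receives the prediction
\begin{equation}
\hat Y_i=g_i'\hat\beta_{(-k)},\qquad
\hat\beta_{(-k)}=\Bigl(\sum_{j\in\calL\setminus\calI_k}g_jg_j'\Bigr)^{-1}
\sum_{j\in\calL\setminus\calI_k}g_jY_j .
\label{eq:fit}
\end{equation}
Let $\hat\tau_V^{\all}$ and $\hat\tau_V^{\calL}$ be the treated-minus-control
difference in means of a variable $V$, over all units and over labeled units
respectively. For $\lambda\in\mathbb R$, the two estimators are
\begin{equation}
\hat\tau_{\SI}=\hat\tau_{\hat Y}^{\all},\qquad
\hat\tau_{\PPI}=\hat\tau_Y^{\calL}
+\lambda\bigl(\hat\tau_{\hat Y}^{\all}-\hat\tau_{\hat Y}^{\calL}\bigr).
\label{eq:estimators}
\end{equation}
They may be defined arbitrarily if an arm has no labeled unit or a matrix
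in~\eqref{eq:fit} is singular. The proof shows that the probability of this event
tends to zero.

\subsection{Structural Properties}

The first proposition removes the folds, and the second is the joint limit.

\begin{proposition}[Fold symmetry]
\label{prop:sym}
Let $M_k$ be the mean of random vectors $\xi_i$ over $i\in\calI_k$, and suppose
$M_k=\mu+O_p(n^{-1/2})$ for each $k$. Let $H(m_1,\dots,m_K)$ be a fixed function,
twice continuously differentiable near $(\mu,\dots,\mu)$ and unchanged by a cyclic
shift of its arguments. Put $h(m)=H(m,\dots,m)$, with derivative $Dh$. Then
\begin{equation}
H(M_1,\dots,M_K)=h(\mu)+\frac1n\sum_{i=1}^nDh(\mu)(\xi_i-\mu)+O_p(n^{-1}).
\label{eq:sym}
\end{equation}
\end{proposition}

For a variable $V$, abbreviate
\[
R_i(V)=\Bigl(\frac{T_i}{p}-\frac{1-T_i}{1-p}\Bigr)\bigl(V_i-\E[V\mid T=T_i]\bigr).
\]

\begin{proposition}[Joint distribution; Proposition~3 of \citealp{chen}]
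\label{prop:joint}
Let Assumptions~\ref{asm:design} and~\ref{asm:moments} hold and fix $\lambda$.
Define $\phi_i=(\phi_i^{\SI},\phi_i^{\PPI})'$ by
\begin{align}
\phi_i^{\SI}&=R_i(g'\beta_0)+\frac{L_i}{\pi_L}\,d_0'Q^{-1}g_i\varepsilon_i,
\label{eq:phisi}\\
\phi_i^{\PPI}&=\frac{L_i}{\pi_L}\,R_i(Y-\lambda g'\beta_0)+\lambda R_i(g'\beta_0).
\label{eq:phippi}
\end{align}
Then, with $\Omega=\E[\phi\phi']$,
\begin{equation}
\sqrt n\begin{pmatrix}\hat\tau_{\SI}-\tau^0_{\SI}\\ \hat\tau_{\PPI}-\tau\end{pmatrix}
=\frac1{\sqrt n}\sum_{i=1}^n\phi_i+O_p(n^{-1/2})
\xrightarrow{d}\mathcal N(0,\Omega).
\label{eq:clt}
\end{equation}
\end{proposition}

\noindent Appendix~\ref{app:main} proves both propositions. The statement allows
$\pi_L=1$ and a singular $\Omega$.

\begin{remark}[Other training schemes]
\label{rem:cyclic}
Fix a nonempty set $J$ of residues modulo $K$, and score fold $k$ by a regression
on the labeled units of the folds in $k+J$. In the proof this replaces ``$j\ne k$''
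by ``$j\in k+J$'' in~\eqref{eq:rational}, which preserves smoothness, cyclic
symmetry, and the function $h$. Hence~\eqref{eq:clt} holds with the same $\phi_i$.
Examples are training on the next fold alone and training on all labeled units.
\end{remark}

\begin{remark}[Numerical ridge]
Chen's implementation adds a small constant multiple $cI$ of the identity to a
singular training Gram matrix $G$. In our coordinates $G/n$ has an invertible
limit, so the coefficient changes by $-c(G+cI)^{-1}\hat\beta_{(-k)}=O_p(n^{-1})$.
The estimators change by the same order, and~\eqref{eq:clt} still holds.
\end{remark}

\subsection{Estimated Tuning, Standard Errors, and the Diagnostic}

Let $n_t$ and $n_{L,t}$ count all units and labeled units in arm $t$. In that arm,
let $\hat\gamma_t$ be the labeled sample covariance of $Y$ and $\hat Y$, and let
$\hat v_t$ be the all-units sample variance of $\hat Y$. Chen's tuning rule and its
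population counterpart are
\begin{equation}
\hat\lambda^*=\frac{\sum_ta_t\hat\gamma_t}{\sum_ta_t\hat v_t},\qquad
\lambda^*=\frac{\sum_t\gamma_t/p_t}{\sum_tv_t/p_t},\qquad
a_t=\frac1{n_{L,t}}-\frac1{n_t},
\label{eq:lambda}
\end{equation}
where $p_t=P(T=t)$, $\gamma_t=\Cov(Y,g'\beta_0\mid T=t)$, and
$v_t=\Var(g'\beta_0\mid T=t)$. At $\pi_L=1$ no rule is needed, since $\lambda$
multiplies zero in~\eqref{eq:estimators}.

The sandwich estimator is $\hat\Omega=n^{-1}\sum_i\hat\phi_i\hat\phi_i'$. To form
$\hat\phi_i$, estimate $\beta_0$ and $Q$ from the whole labeled set, replace $p$,
$\pi_L$, $d_0$, and the arm means by their sample versions, and replace $\lambda$
by the coefficient $\hat\lambda$ in use.

\begin{proposition}[Feasible inference]
\label{prop:feasible}
Let Assumptions~\ref{asm:design} and~\ref{asm:moments} hold, and compute PPI++ at
any $\hat\lambda\xrightarrow{p}\lambda$.
\begin{enumerate}
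\item[(a)] The normal limit in~\eqref{eq:clt} holds, and
$\hat\Omega\xrightarrow{p}\Omega$.
\item[(b)] If $\pi_L<1$ and $v_0+v_1>0$, then
$\hat\lambda^*=\lambda^*+O_p(n^{-1/2})$, so (a) covers the rule~\eqref{eq:lambda}.
\item[(c)] Let $e=(-1,1)'$. If $\tau^0_{\SI}=\tau$ and $e'\Omega e>0$, then
$\sqrt n\,(\hat\tau_{\PPI}-\hat\tau_{\SI})/(e'\hat\Omega e)^{1/2}
\xrightarrow{d}\mathcal N(0,1)$.
\end{enumerate}
\end{proposition}

\noindent These are the conclusions Chen draws from the joint limit; part~(c) is the
disagreement test of \citet[Proposition~6]{chen}. Appendix~\ref{app:feasible} gives
the details.

\section{Discussion and Conclusion}
\label{sec:discussion}

Table~\ref{tab:compare} sets the two proofs side by side. The earlier one shows
separately for SI and for PPI++ that cross-fitting preserves the first-order
expansion. Proposition~\ref{prop:sym} gives that conclusion for both, using only
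that they are smooth in the fold means and treat the folds alike. What remains is
to differentiate a ratio and one set of normal equations. The outside results we
use are Taylor's theorem, Chebyshev's inequality, bounded convergence, L\'evy's
continuity theorem, and Slutsky's theorem.

\begin{table}[ht]
\centering
\caption{The tasks in the two proofs of the joint limit.}
\label{tab:compare}
\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{3cm}
>{\raggedright\arraybackslash}p{6.6cm}>{\raggedright\arraybackslash}p{5.2cm}@{}}
\toprule
\textbf{Task} & \textbf{\citet[Appendix~B.3]{chen}} & \textbf{This paper}\\
\midrule
Bound the remainders & Separate bounds for SI, the out-of-fold coefficients, and
PPI++ & One Taylor remainder\\[3pt]
Combine the folds & Expand each fit and total the weights on each labeled unit &
Equal partial derivatives\\[3pt]
First stage in PPI++ & Compare labeled and all-units design sums within each fold &
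The factor $d_0-d_0$ in the product rule\\[3pt]
Obtain normality & An i.i.d.\ limit theorem, and a second theorem for sampling
without replacement & One characteristic function for both schemes\\
\bottomrule
\end{tabular}
\end{table}

The argument shares the scope of the original result: the distribution, the
dimension, and the number of folds are fixed. It does not cover tree-based
predictions. Nor does symmetry suffice without smoothness. \citet{heyan} find
non-normal limits for cross-fitted statistics that treat all folds alike but depend
on the sign of a fitted slope whose limit is zero. Within the smooth class, the
influence function of a cross-fitted estimator can be calculated as though the
sample had never been split.

\appendix

\section{Proofs of the Structural Properties}
\label{app:main}

\subsection{Proof of Proposition~\ref{prop:sym} (Fold Symmetry)}

\begin{proof}
Differentiating $H(m_1,\dots,m_K)=H(m_2,\dots,m_K,m_1)$ at $(\mu,\dots,\mu)$ shows
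that the $K$ partial derivatives of $H$ are equal there. By the chain rule their
sum is $Dh(\mu)$, so each is $Dh(\mu)/K$. Since
$K^{-1}\sum_kM_k=n^{-1}\sum_i\xi_i$, Equation~\eqref{eq:sym} is Taylor's formula,
with remainder of order $\sum_k\|M_k-\mu\|^2=O_p(n^{-1})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:joint} (Joint Distribution)}

\begin{proof}
\emph{Step (i): remove the folds.} Put $z=(1,g',Y)'$. Let $\xi$ list the entries of
the four matrices $\mathbf 1\{T=t,L=\ell\}\,zz'$, $t,\ell\in\{0,1\}$, and let
$\mu=\E\xi$. A coordinate of $\xi_i$ has the form $L_iU_i$ or $(1-L_i)U_i$, where
the $U_i$ are i.i.d., square-integrable, and independent of the labels. Its
covariance between units $i\ne j$ is $(\E U)^2\Cov(L_i,L_j)$, which is at most zero
under either labeling scheme. Given the partition, its fold mean therefore has
variance at most $K\E U^2/n$, and its expectation is within $|\E U|/n$ of the
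corresponding coordinate of $\mu$. By Chebyshev's inequality,
$M_k=\mu+O_p(n^{-1/2})$.

Write $\PP_k$ for the average over fold $k$, and let $B$ be one of $T$, $1-T$,
$LT$, $L(1-T)$. The means of $Y$ and $\hat Y$ over the units with $B=1$ are
\begin{equation}
\frac{\sum_k\PP_k[BY]}{\sum_k\PP_k[B]}
\qquad\text{and}\qquad
\frac{\sum_k\PP_k[Bg]'\bigl(\sum_{j\ne k}\PP_j[Lgg']\bigr)^{-1}
\sum_{j\ne k}\PP_j[LgY]}{\sum_k\PP_k[B]} .
\label{eq:rational}
\end{equation}
Each $\PP_k[\cdot]$ here is a fixed linear function of $M_k$. Thus
$(\hat\tau_{\SI},\hat\tau_{\PPI})'=H(M_1,\dots,M_K)$ for a rational function $H$
that is symmetric in its arguments and does not depend on $n$. It is smooth near
$(\mu,\dots,\mu)$, because $\E B>0$ and $\E[Lgg']=\pi_LQ$ is invertible. So the
estimators are well defined with probability tending to one, and
Proposition~\ref{prop:sym} applies.

\emph{Step (ii): differentiate on the diagonal.} For a law $F$ of $(W,L)$, put
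$\Delta_F(V)=\E_F[V\mid T=1]-\E_F[V\mid T=0]$, and let $\Delta_F^{\calL}(V)$ be the
same contrast given $L=1$. Let $\beta_F$ solve $\E_F[Lg(Y-g'\beta_F)]=0$. When
$\E_F\xi$ is near $\mu$, replacing every fold average in~\eqref{eq:rational} by
$\E_F$ gives
\begin{equation}
h(\E_F\xi)=\begin{pmatrix}\Delta_F(g)'\beta_F\\[2pt]
\Delta_F^{\calL}(Y)+\lambda\{\Delta_F(g)-\Delta_F^{\calL}(g)\}'\beta_F\end{pmatrix}.
\label{eq:diag}
\end{equation}
At $F=P$, independence of $L$ gives $\beta_P=\beta_0$ and
$\Delta_P^{\calL}(g)=\Delta_P(g)=d_0$, and randomization gives
$\Delta_P^{\calL}(Y)=\tau$. Hence $h(\mu)=(\tau^0_{\SI},\tau)'$.

Now take $F=(1-\eta)P+\eta\delta_i$, where $\delta_i$ is the point mass at
$(W_i,L_i)$, and let a dot denote $d/d\eta$ at $\eta=0$. Since
$\E_F\xi=\mu+\eta(\xi_i-\mu)$, the derivative of~\eqref{eq:diag} is
$Dh(\mu)(\xi_i-\mu)$. The ratio $\E_F[BV]/\E_F[B]$ has derivative
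$B_i(V_i-\E[V\mid B=1])/\E B$, and the equation for $\beta_F$ differentiates to
$L_ig_i\varepsilon_i-\pi_LQ\dot\beta=0$. For $V=g$ or $V=Y$, therefore,
\[
\dot\Delta(V)=R_i(V),\qquad
\dot\Delta^{\calL}(V)=\frac{L_i}{\pi_L}R_i(V),\qquad
\dot\beta=\frac{L_i}{\pi_L}Q^{-1}g_i\varepsilon_i .
\]
The product rule and the linearity of $R_i$ give
\[
Dh(\mu)(\xi_i-\mu)=
\begin{pmatrix}R_i(g'\beta_0)+d_0'\dot\beta\\[2pt]
\frac{L_i}{\pi_L}R_i(Y)+\lambda\bigl(1-\frac{L_i}{\pi_L}\bigr)R_i(g'\beta_0)
+\lambda(d_0-d_0)'\dot\beta\end{pmatrix}=\phi_i .
\]
With~\eqref{eq:sym}, this proves the expansion in~\eqref{eq:clt}.

\emph{Step (iii): condition on the labels.} Write $\phi_i=\phi(W_i,L_i)$. For each
$\ell\in\{0,1\}$ the vector $\phi(W,\ell)$ has mean zero, since $\E R_i(V)=0$ and
$\E[g\varepsilon]=0$. Its covariance $\Omega_\ell$ is finite by
Assumption~\ref{asm:moments}, so its characteristic function satisfies
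$n\log\chi_\ell(u/\sqrt n)\to-u'\Omega_\ell u/2$. Given the labels, the $W_i$ are
still i.i.d. Under both schemes $n_L/n\xrightarrow{p}\pi_L$, so the conditional
characteristic function of $n^{-1/2}\sum_i\phi_i$ satisfies
\[
\chi_1(u/\sqrt n)^{n_L}\,\chi_0(u/\sqrt n)^{n-n_L}
\xrightarrow{p}\exp\bigl[-\tfrac12u'\{\pi_L\Omega_1+(1-\pi_L)\Omega_0\}u\bigr]
=e^{-u'\Omega u/2}.
\]
It is bounded by one, so its expectation has the same limit. L\'evy's continuity
theorem and Slutsky's theorem complete the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:feasible} (Feasible Inference)}
\label{app:feasible}

\begin{proof}
\emph{Part (a).} Applying Proposition~\ref{prop:joint} at $\lambda=1$ and
$\lambda=0$ and subtracting gives
$\hat\tau_{\hat Y}^{\all}-\hat\tau_{\hat Y}^{\calL}=O_p(n^{-1/2})$. Using
$\hat\lambda$ in place of $\lambda$ therefore changes PPI++ by $o_p(n^{-1/2})$.

For each value of $(T_i,L_i)$, both $\phi_i$ and $\hat\phi_i$ are polynomials of
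degree at most two in $(g_i,Y_i)$. Hence $\phi_i=C\xi_i$ and
$\hat\phi_i=\hat C\xi_i$ for coefficient matrices that do not depend on $i$. Every
plug-in is a continuous function of $(n^{-1}\sum_i\xi_i,\hat\lambda)$ near
$(\mu,\lambda)$ and takes its population value there, so
$\hat C\xrightarrow{p}C$. Given the labels, apply the law of large numbers to the
labeled units and, if $\pi_L<1$, to the unlabeled units. Together with
$n_L/n\xrightarrow{p}\pi_L$, this gives
$n^{-1}\sum_i\xi_i\xi_i'\xrightarrow{p}\E[\xi\xi']$. Thus
\[
\hat\Omega=\hat C\Bigl(\frac1n\sum_i\xi_i\xi_i'\Bigr)\hat C'
\xrightarrow{p}C\,\E[\xi\xi']\,C'=\Omega .
\]

\emph{Part (b).} We have
$\PP_k[B\hat Y^2]=\hat\beta_{(-k)}'\PP_k[Bgg']\hat\beta_{(-k)}$ and
$\PP_k[BY\hat Y]=\hat\beta_{(-k)}'\PP_k[BgY]$. Up to degrees-of-freedom factors
$1+O_p(n^{-1})$, the statistics $na_t$, $\hat\gamma_t$, and $\hat v_t$ are
therefore rational functions of $(M_1,\dots,M_K)$, smooth near $(\mu,\dots,\mu)$.
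They lie within $O_p(n^{-1/2})$ of their values at that point, which are
$(\pi_L^{-1}-1)/p_t$, $\gamma_t$, and $v_t$. The limit of $\sum_tna_t\hat v_t$ is
positive by hypothesis, so taking the ratio proves the claim.

\emph{Part (c).} By (a), the numerator converges in distribution to
$\mathcal N(0,e'\Omega e)$ and $e'\hat\Omega e\xrightarrow{p}e'\Omega e>0$.
Slutsky's theorem gives the result.
\end{proof}

\end{document}
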